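# The Optimal Projection Dimension of Randomized SVD in the Spectral Norm, with Applications to Accumulative Sub-Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized SVD projects a matrix onto the row space of a $d$-row sketch and truncates the result to rank $k$. Let $s$ be the larger of $k$ and the stable rank of the optimal residual. Existing guarantees of relative spectral error $1+\varepsilon$ require $d\gtrsim s/\varepsilon$, both for Gaussian sketches and for the accumulative sub-sampling of Chen and Yang. We show that the correct order is $s/\varepsilon^{2/3}$. Every sketch that knows only sampling probabilities of quality $\beta$ needs $d=\Omega(s/\varepsilon^{2/3})$ and must read $\Omega(s/(\beta\varepsilon))$ rows of the input. Accumulative sub-sampling meets both bounds at once, up to logarithmic factors, and Gaussian sketching meets the first up to a constant. Regular sub-sampling needs $d=\Omega(s/\varepsilon)$ even when $\beta=1$.

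## 1 Introduction

Large-scale statistical procedures often replace an exact eigendecomposition by randomized SVD (Halko et al., 2011). Its cost is governed by the projection dimension $d$. Chen and Yang (2021) proposed to keep $d$ small by *accumulative sub-sampling*, in which each row of the sketch is a randomly signed sum of $m$ importance samples. The cases $m=1$ and $m=\infty$ are regular sub-sampling and Gaussian sketching.

Let $A_k$ be the truncated SVD of $A$, and let $\tilde A_k$ be the output of randomized SVD. The guarantee of interest is

$$\|A-\tilde A_k\|^2\le(1+\varepsilon)\|A-A_k\|^2. \tag{1}$$

Theorem 5.1 of Chen and Yang gives (1) with $d=\tilde O(s/\varepsilon)$ and $md=\tilde O(s^2/(k\beta\varepsilon))$, where $\beta\in(0,1]$ measures the quality of the sampling probabilities. Their dimension matches the bound for Gaussian sketches of Cohen et al. (2016). We determine how far both conditions can be improved.

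**Contribution 1: Lower bounds for arbitrary sketches.** Any sketch that depends on $A$ only through the sampling probabilities needs $d=\Omega(s/\varepsilon^{2/3})$ and must read $\Omega(s/(\beta\varepsilon))$ rows. Its weights and dependence structure are unrestricted.

**Contribution 2: Accumulation attains both bounds, and regular sub-sampling does not.** The unmodified method of Chen and Yang satisfies (1) with $d=\tilde O(s/\varepsilon^{2/3})$ and $md=\tilde O(s/(\beta\varepsilon))$. To our knowledge, the exponent $2/3$ is new even for Gaussian sketches. Accumulation was introduced to compensate for small $\beta$, but it saves a factor of about $\varepsilon^{-1/3}$ in dimension even when $\beta=1$.

| Sketch | Dimension $d$ | Rows read by the sketch |
|---|---|---|
| Gaussian (Cohen et al.) | $O(s/\varepsilon)$ | all |
| Accumulative (Chen and Yang) | $\tilde O(s/\varepsilon)$ | $\tilde O(s^2/(k\beta\varepsilon))$ |
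| Regular sub-sampling, $\beta=1$ (Proposition 3.2) | $\Omega(s/\varepsilon)$ | |
| Any sketch (Theorem 4.1) | $\Omega(s/\varepsilon^{2/3})$ | $\Omega(s/(\beta\varepsilon))$ |
| Accumulative (Theorem 4.2) | $\tilde O(s/\varepsilon^{2/3})$ | $\tilde O(s/(\beta\varepsilon))$ |
| Gaussian (Theorem 4.3) | $O(s/\varepsilon^{2/3})$ | all |

### 1.1 Related work

The closest results are the first two rows of the table. Both go through approximate matrix multiplication. Optimal sparse embeddings (Heidary, 2026) make that route faster but leave the dimension at $s/\varepsilon$. The spectral bounds for truncated approximations of Halko et al. (2011), Gu (2015) and Tropp et al. (2017) also give no better than $1/d$ decay under a stable rank assumption alone. Krylov methods (Musco and Musco, 2015) need no such assumption, but they make many passes over the data.

Sharp Frobenius norm analyses are given by Akhtiamov et al. (2025) and Epperly and Webber (2026). Dereziński et al. (2020) showed that the *expected* residual of a sub-Gaussian sketch resembles a ridge residual. We need a high-probability statement of this kind, in operator norm and for sparse rows.

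Our proof adds rows one at a time while moving a resolvent parameter. This idea comes from the barrier method (Batson et al., 2012; Srivastava and Vershynin, 2013) and the method of characteristics (von Soosten and Warzel, 2019). Spikes over a flat tail are standard hard instances for low-rank approximation. Ours use nearly tied spikes and a tail whose size varies between rows.

### 1.2 Paper outline

Section 2 fixes notation. Section 3 identifies the quantity that controls the error. Section 4 states the main results, and Section 5 applies them to kernel matrices. The remaining proofs are in the Supplement.

## 2 Background and Notations

We write $\|\cdot\|$ for the spectral or Euclidean norm, $A_{(j)}$ for the $j$-th row of $A$, and $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue. For symmetric $X$, let $\operatorname{osc}X=\lambda_{\max}(X)-\lambda_{\min}(X)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

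**Stable rank and sampling quality.** Let $A\in\mathbb R^{n\times p}$ have rank greater than $k\ge1$. Let $U_k$ hold its top $k$ left singular vectors, and put $\bar A=A-A_k$.

**Definition 2.1.** The matrix $A$ is *$(s,\beta)$-admissible* for probabilities $\{p_j\}$ if $\max\{k,\|\bar A\|_F^2/\|\bar A\|^2\}\le s$ and, for all $j$,

$$p_j\ge\beta\frac{w_j}{\sum_iw_i},\qquad w_j=\max\Big\{\|(U_k)_{(j)}\|^2,\ \frac{\|\bar A_{(j)}\|^2}{\|\bar A\|^2}\Big\}.$$

These are the hypotheses of Chen and Yang's Theorem 5.1.

**Accumulative sub-sampling.** Put $v_j=e_j/\sqrt{mp_j}$. Let $\omega$ be a sum of $m$ independent vectors, each equal to $v_j$ with probability $p_j$ and multiplied by an independent random sign. An $(m,d,\{p_j\})$-accumulative sub-sampling matrix $\Pi$ has rows $\omega_1/\sqrt d,\dots,\omega_d/\sqrt d$, where the $\omega_i$ are independent copies of $\omega$.

**Randomized SVD and the Nyström residual.** Let $P$ project onto the row space of $\Pi A$. Randomized SVD returns the rank-$k$ truncated SVD $\tilde A_k$ of $AP$, with ties broken arbitrarily. Put

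$$K=AA^T,\qquad \tilde K=APA^T=K\Pi^T(\Pi K\Pi^T)^\dagger\Pi K,\qquad R=K-\tilde K,$$

and $\tilde K_k=\tilde A_k\tilde A_k^T$. The matrices $A(I-P)$ and $AP-\tilde A_k$ have orthogonal row spaces, so

$$\|A-\tilde A_k\|^2=\|K-\tilde K_k\|\le\lambda_{k+1}(K)+\|R\|. \tag{2}$$

## 3 Anisotropy of the Residual

### 3.1 Connecting the truncation error with anisotropy

Normalize $\lambda_{k+1}(K)=1$. The residual can have norm of order $s/d$, so (2) cannot beat $d\asymp s/\varepsilon$. However, a residual that lowers all leading eigenvalues by the same amount does not change which directions survive truncation. The following lemma, proved in Supplement B, makes this precise.

**Lemma 3.1.** *Let $\lambda_{k+1}(K)=1$ and $\|R\|\le1/8$. Let the columns of $H$ be an orthonormal basis of eigenvectors of $K$ for its eigenvalues in $[1/2,\infty)$. Then*

$$\|K-\tilde K_k\|\le1+\operatorname{osc}(H^TRH)+35\|R\|^2.$$

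The matrix $H$ has $h\le k+2s\le3s$ columns.

### 3.2 Overview of proof techniques

Two effects contribute to $\operatorname{osc}(H^TRH)$. Random fluctuation has relative size $\sqrt{s/d}$ and contributes $(s/d)^{3/2}$. A sparse sketch also favors directions supported on rows that carry little of the tail, and this bias contributes $s/(\beta md)$. The lower bounds show that no sketch avoids either effect.

For the upper bound, $R$ involves an unregularized inverse, which may be badly conditioned. We start from the ridge residual $\lambda K(K+\lambda I)^{-1}$, which is almost $\lambda I$ on the range of $H$. We then trade the ridge term for actual sketch rows, one at a time, at a rate that cancels the leading drift.

If the ridge term is used up first, then $H^TRH\preceq(\lambda+\delta)I$ for a small $\delta$. If the rows are used up first, then $H^TRH\succeq(\lambda-\delta)I$. This dichotomy, applied on a grid of values of $\lambda$, forces the eigenvalues to cluster. We never have to locate the cluster.

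### 3.3 Regular sub-sampling with exact probabilities

**Proposition 3.2.** *Let $s\ge\max\{k,2\}$ be an integer, $\varepsilon\le1/12$ and $4\le d\le s/(16\varepsilon)$. There is an $(s,1)$-admissible instance on which regular sub-sampling violates (1) with probability at least $1/2$.*

*Proof.* Put $\theta=1+2\varepsilon$, $n'=\lceil4/\varepsilon^2\rceil$, and

$$A=\sqrt2I_{k-1}\oplus I_{s-1}\oplus A',\qquad A'=\frac1{\sqrt{n'}}\big[\sqrt\theta\,\mathbf 1,\ I_{n'}\big].$$

Then $\|\bar A\|=1$ and $\|\bar A\|_F^2\le s$. The weights $w_j$ are $1$ on the first two blocks and $1/n'$ on the third. Under $p_j\propto w_j$, the second block has probability at least $1/3$ and the third at most $1/s$. So with probability at least $1/2$, the second block is sampled and only $t\le1/(4\varepsilon)$ distinct rows come from the third.

On this event the third block of $AP$ has norm at most

$$\Big(\theta-\frac{\theta}{1+t\theta}\Big)^{1/2}+\frac1{\sqrt{n'}}\le\sqrt{1-\varepsilon}+\frac\varepsilon2<1.$$

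If a row of the first block is missed, the squared error is at least $2$. Otherwise the first two blocks supply $k$ singular values that are at least $1$. Truncation then discards the third block, and the squared error is at least $\theta$. ∎

**Remark 3.3.** Chen and Yang's proof uses the statement that $\tilde A_k$ is spectrally optimal among rank-$k$ matrices in the sketched row space. This can fail, as the example shows: keeping the leading direction of the third block would have been better. We do not use that statement. Their $\tilde O(s/\varepsilon)$ conclusion follows instead from (2) and Lemma D.2.

## 4 Theoretical Results for Randomized SVD

The lower bound already holds when the available probabilities are uniform.

**Theorem 4.1.** *Let $s\ge\max\{k,2\}$, $\beta\le1/10$, $\varepsilon\le c$ and $n\ge Cs^2/(\beta\varepsilon^4)$. Let $\Pi$ be any random $d\times n$ matrix with at most $N$ nonzero columns. Suppose that (1) holds with probability at least $1-c$ for every $n$-row matrix that is $(s,\beta)$-admissible for the uniform probabilities. Then*

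$$d\ge\frac{c\,s}{\varepsilon^{2/3}}\qquad\text{and}\qquad N\ge\frac{c\,s}{\beta\varepsilon}.$$

Accumulative sub-sampling has $N\le md$, and it matches both conditions.

**Theorem 4.2.** *Let $A$ be $(s,\beta)$-admissible for $\{p_j\}$, and let $\Pi$ be an $(m,d,\{p_j\})$-accumulative sub-sampling matrix. Let $\varepsilon\in(0,1]$, $\rho\in(0,1/2]$ and $L=\log(nd/\rho)$. If*

$$d\ge CL^4\frac{s}{\varepsilon^{2/3}}\qquad\text{and}\qquad md\ge CL^5\frac{s}{\beta\varepsilon},$$

*then (1) holds with probability at least $1-\rho$.*

For Gaussian sketches no logarithmic factor is lost.

**Theorem 4.3.** *Let $\max\{k,\|\bar A\|_F^2/\|\bar A\|^2\}\le s$. Let $\Pi$ have independent standard Gaussian entries, with $d\ge C(s+\log(1/\rho))$. With probability at least $1-\rho$, (1) holds with*

$$\varepsilon=C\,\frac sd\sqrt{\frac{s+\log(1/\rho)}d}.$$

The proofs are in Supplements C, D and E.

## 5 Application to Kernel Matrices

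By (2), the results also apply to the rank-$k$ Nyström approximation used in kernel PCA.

**Corollary 5.1.** *Let $K\succeq0$ have eigenvalues $\lambda_i$ with $\lambda_{k+1}>0$, and put $s=\max\{k,\sum_{i>k}\lambda_i/\lambda_{k+1}\}$. With $\varepsilon,\rho,L$ as in Theorem 4.2, use uniform accumulative sub-sampling with*

$$d\ge CL^4\frac s{\varepsilon^{2/3}},\qquad md\ge CL^5\,\frac{n\max_jK_{jj}}{\varepsilon\lambda_{k+1}}.$$

*Then $\|K-\tilde K_k\|\le(1+\varepsilon)\lambda_{k+1}$ with probability at least $1-\rho$.*

*Proof.* For $A=K^{1/2}$ we have $w_j\le K_{jj}/\lambda_{k+1}$ and $\sum_jw_j\ge s$. Apply Theorem 4.2 with $\beta=s\lambda_{k+1}/(n\max_jK_{jj})$. ∎

**Complexity analysis.** Forming $\tilde K_k$ in factored form takes $nmd$ kernel evaluations and $O(nmd+nd^2)$ arithmetic operations. The term $nd^2$ falls from $\tilde O(ns^2/\varepsilon^2)$ to $\tilde O(ns^2/\varepsilon^{4/3})$. For randomized SVD of a dense matrix, the term $npd$ falls to $\tilde O(nps/\varepsilon^{2/3})$.

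## 6 Conclusion

Up to logarithmic factors, randomized SVD with accumulative sub-sampling guarantees (1) exactly when $d\gtrsim s/\varepsilon^{2/3}$ and $md\gtrsim s/(\beta\varepsilon)$. No other sketch built from the same information does better. We have not optimized the logarithms. The lower bounds concern randomized SVD and the truncated Nyström method, and do not cover other ways of post-processing a sketch.

## References

- D. Akhtiamov, R. Ghane, B. Hassibi (2025). A precise performance analysis of the randomized singular value decomposition. arXiv:2510.06490.
- J. Batson, D. Spielman, N. Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- Y. Chen, Y. Yang (2021). Accumulation of sub-sampling matrices with applications to statistical computation. arXiv:2103.04031.
- M. Cohen, J. Nelson, D. Woodruff (2016). Optimal approximate matrix product in terms of stable rank. *ICALP*.
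- C. Davis, W. Kahan (1970). The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.*
- M. Dereziński, F. Liang, Z. Liao, M. Mahoney (2020). Precise expressions for random projections. *NeurIPS*.
- E. Epperly, R. Webber (2026). Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.
- M. Gu (2015). Subspace iteration randomization and singular value problems. *SIAM J. Sci. Comput.*
- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Review*.
- D. Heidary (2026). SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978.
- C. Musco, C. Musco (2015). Randomized block Krylov methods for stronger and faster approximate singular value decomposition. *NeurIPS*.
- C. Musco, C. Musco (2017). Recursive sampling for the Nyström method. *NeurIPS*.
- M. Rudelson, R. Vershynin (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*
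- P. von Soosten, S. Warzel (2019). Random characteristics for Wigner matrices. *Electron. Commun. Probab.*
- N. Srivastava, R. Vershynin (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. *Ann. Probab.*
- J. Tropp (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*
- J. Tropp, A. Yurtsever, M. Udell, V. Cevher (2017). Fixed-rank approximation of a positive-semidefinite matrix from streaming data. *NeurIPS*.

# Supplement

## A Useful facts

**Fact A.1 (Matrix Freedman; Tropp, 2011).** Let $Y_i$ be $n_1\times n_2$ martingale differences with $\|Y_i\|\le b$. Suppose $\sum\mathbb E_{i-1}Y_iY_i^T$ and $\sum\mathbb E_{i-1}Y_i^TY_i$ have norm at most $V$. Then

$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge u\Big)\le(n_1+n_2)\exp\Big(-\frac{u^2/2}{V+bu/3}\Big).$$

For symmetric $Y_i$, the same bound holds for $\lambda_{\max}(\sum Y_i)$ with $\lambda_{\max}(Y_i)\le b$ in place of $\|Y_i\|\le b$.

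**Fact A.2.** Let $G$ have $h$ columns and independent centered entries that are standard Gaussian or bounded by $1$. For fixed $M\succeq0$ and $u\ge1$, with probability at least $1-2e^{-u}$,

$$\|G^TMG-\mathbb E\,G^TMG\|\le C\big(\|M\|_F\sqrt{h+u}+\|M\|(h+u)\big).$$

This is the Hanson–Wright inequality (Rudelson and Vershynin, 2013) for $Gx$, with a union bound over $x$ in a $1/4$-net of the sphere.

**Fact A.3 (Davis and Kahan, 1970).** Let $Q$ and $Q'$ be spectral projectors of symmetric matrices $X$ and $X'$, for eigenvalues at most $a$ and at least $b>a$ respectively. Then $\|QQ'\|\le\|X-X'\|/(b-a)$.

**Fact A.4.** The Nyström residual of $K\succeq0$ under $t\ge10$ Gaussian rows has norm at most $C\operatorname{tr}(K)/t$, with probability at least $1-6e^{-t/2}$. This is Corollary 10.9 of Halko et al. (2011), applied to $K^{1/2}$ with target rank $\lfloor t/2\rfloor$.

## B Proof of Lemma 3.1

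Put $r=\|R\|$ and $Q=I-HH^T$. Let $a\le b$ be the extreme eigenvalues of $H^TRH$. Every unit vector $x$ satisfies

$$a-3r\|Qx\|\le x^TRx\le b+3r\|Qx\|.$$

If also $x\perp U_k$, then $x^TKx\le1-\|Qx\|^2/2$. By the min–max principle and Weyl's inequality, $\theta=\lambda_{k+1}(\tilde K)$ therefore satisfies

$$7/8\le\theta\le1-a+9r^2/2.$$

Let $\tilde Q$ be the spectral projector of $\tilde K$ for $[0,3/4]$. Then $\tilde K-\tilde K_k\preceq\theta I-\tilde Q/8$, and Fact A.3 gives $\|Q(I-\tilde Q)\|\le4r$. For any unit $x$, with $t=\|\tilde Qx\|$,

$$x^T(K-\tilde K_k)x\le\theta-t^2/8+b+3r(t+4r)\le\theta+b+30r^2.$$

Since $K-\tilde K_k\succeq0$, the lemma follows. ∎

## C Proof of Theorem 4.1

We construct two random ensembles of admissible matrices. Every fixed $\Pi$ that violates one of the two bounds will fail on one of them with probability at least an absolute constant. Averaging over $\Pi$ and over an equal mixture of the ensembles then proves the theorem.

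So fix $\Pi$, and discard dependent rows so that it has full row rank $r\le d$.

### C.1 The hard instances

Let $\vartheta\le1/4$ be a small absolute constant, chosen in C.2. Put

$$g=3\varepsilon/\vartheta^2\le1/10,\qquad h=k+\lfloor s/2\rfloor\in[s/2,3s/2],\qquad\zeta=s/5.$$

Let $J$ project onto the first $k$ coordinates of $\mathbb R^h$, and let $\Theta=I+gJ$.

The two ensembles correspond to $\pi=1$ and $\pi=5\beta$. Let $\chi_1,\dots,\chi_n$ be independent Bernoulli$(\pi)$ variables. Form $G\in\mathbb R^{n\times h}$ from independent random signs, and multiply each entry $G_{j1}$ by $\chi_j/\sqrt\pi$. Set

$$D=\operatorname{diag}(1+\chi_j/\pi),\qquad A=n^{-1/2}\big[G\Theta^{1/2},\ \sqrt\zeta D^{1/2}\big].$$

Let $U$ be the orthonormal polar factor of $G$, and put $A_0=[U\Theta^{1/2},0]$. Call $A$ *regular* if $\operatorname{tr}D\le2.1n$ and $\|A-A_0\|\le c'\varepsilon^2$, where $c'$ is a small constant. We have

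$$\mathbb E\|G^TG/n-I\|_F^2\le\frac{h^2+1/\pi}n,\qquad\|\zeta D/n\|\le\frac{2\zeta}{\pi n},\qquad\operatorname{Var}\frac{\operatorname{tr}D}n\le\frac1{\pi n}.$$

Hence the hypothesis on $n$ makes the probability of irregularity smaller than any prescribed absolute constant.

A regular $A$ is admissible. Its squared singular values with indices $k+1,\dots,h$ lie in $[0.99,1.01]$. Deleting its first $k$ columns shows that $\|\bar A\|_F^2\le h-k+2.1\zeta\le0.92s$. Moreover,

$$\sum_jw_j\ge\max\{k,\,0.9(h-k)\}\ge0.45h,\qquad w_j\le\frac{K_{jj}}{0.99}\le\frac{2h}{\pi n}.$$

Thus the uniform probabilities have quality at least $\pi/5\ge\beta$.

Define

$$T=\Pi^T(\Pi D\Pi^T)^{-1}\Pi,\qquad S=G^TTG/\zeta,\qquad B=(I+S)^{-1}.$$

**Lemma C.1.** *Suppose $A$ is regular and (1) holds.*

*(a) Every unit vector $x\in\ker S$ satisfies $\|Jx\|^2\le2\vartheta^2$.*

*(b) There are a symmetric matrix $\hat\Theta$ and a projector $\tilde J$ onto $k$ leading eigenvectors of $\hat\Theta$ such that $\|\hat\Theta-(I-B)\|\le3g$ and $\|\tilde J-J\|\le\vartheta$.*

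*Proof.* By the Woodbury identity, the leading $h\times h$ block of $P$ is $I-(I+\Theta^{1/2}S\Theta^{1/2})^{-1}$. Therefore

$$A_0PA_0^T=U\tilde\Theta U^T,\qquad\tilde\Theta=\Theta-(\Theta^{-1}+S)^{-1}.$$

Regularity puts $K$ and $\tilde K$ within $Cc'\varepsilon^2$ of $U\Theta U^T$ and $U\tilde\Theta U^T$ respectively. By (1), $\|R\|\le\|K-\tilde K_k\|\le1+2\varepsilon$.

It follows that $\|(\Theta^{-1}+S)^{-1}\|\le1+3\varepsilon$. For a unit $x\in\ker S$ this gives $1-\frac g{1+g}\|Jx\|^2\ge1-3\varepsilon$, which proves (a).

Weyl's inequality gives $\lambda_k(\tilde K)\ge g-3\varepsilon\ge g/2$. Since $\|(I-UU^T)\tilde K\|\le Cc'\varepsilon^2$, the range of $\tilde K_k$ is within angle $Cc'\varepsilon$ of the range of $U$. Choose an orthogonal $O$ with $\|O-I\|\le Cc'\varepsilon$ that moves the former into the latter.

Put $\hat\Theta=U^TO\tilde KO^TU$, and let $\tilde J$ project onto the range of $U^TO\tilde K_k$. This is a leading rank-$k$ projector of $\hat\Theta$. For small $c'$,

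$$\|\hat\Theta-\tilde\Theta\|\le\varepsilon,\qquad\|\Theta-\hat\Theta\tilde J\|\le1+3\varepsilon.$$

The resolvent identity gives $\|\tilde\Theta-(I-B)\|\le2g$, which yields the first bound in (b). Every unit $x\in\ker\tilde J$ satisfies $1+g\|Jx\|^2\le1+3\varepsilon$. Since $J$ and $\tilde J$ have equal rank, this yields the second. ∎

### C.2 The projection dimension

Take $\pi=1$. Then $2\zeta S=G^TP_\Pi G$, where $G$ is a sign matrix and $P_\Pi$ projects onto the row space of $\Pi$.

Suppose first that $r\le h/4$. The columns of $G$ are exchangeable, so the projection of $e_1$ onto the range of $S$ has expected squared norm at most $1/4$. With probability at least $1/2$, its projection onto $\ker S$ has squared norm at least $1/2$. This violates Lemma C.1(a).

Now suppose that $r>h/4$. The off-diagonal block $JG^TP_\Pi G(I-J)$ has a row or column with at least $h/2$ entries, each of second moment $r$. The squared norm of that row or column is a polynomial of degree four in independent signs. By Bonami's hypercontractive inequality and Paley–Zygmund, it is at least $hr/4$ with probability at least $c$. Combining this with Fact A.2, with constant probability,

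$$\|SJ-JS\|\ge c\sqrt{r/s},\qquad\Big\|S-\frac r{2\zeta}I\Big\|\le C\sqrt{r/s}.$$

Assume also the conclusion of Lemma C.1(b). As $\tilde J$ commutes with $\hat\Theta$, we get $\|B\tilde J-\tilde JB\|\le6g$. Multiplying on both sides by $I+S$ gives $\|S\tilde J-\tilde JS\|\le6g\|I+S\|^2$. Replacing $\tilde J$ by $J$ costs at most $2\vartheta\|S-\frac r{2\zeta}I\|$, so

$$c\sqrt{r/s}\le Cg(r/s)^2+C\vartheta\sqrt{r/s}.$$

Fix $\vartheta$ small enough to absorb the last term. Then $r>c_1s\varepsilon^{-2/3}$ for an absolute $c_1>0$. Hence every $\Pi$ with $r\le c_1s\varepsilon^{-2/3}$ fails with constant probability.

### C.3 The number of rows read

It remains to treat $r>c_1s\varepsilon^{-2/3}$. Take $\pi=5\beta\le1/2$, and suppose $\pi N\le c_2s/\varepsilon$ for a small constant $c_2$. Averaging over the signs gives

$$\mathbb E[\zeta S\mid\chi]=\operatorname{diag}(a,a',\dots,a'),\qquad a=\sum_j\frac{\chi_j}\pi T_{jj},\qquad a'=\operatorname{tr}T.$$

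Note that $a+a'=\operatorname{tr}(TD)=r$.

*The bias.* Let $t_j$ be the value of $T_{jj}$ when $\chi_j$ is set to $0$. By the Sherman–Morrison formula, its value when $\chi_j=1$ is $f(t_j)$, where $f(t)=t/(1+t/\pi)$. Put $x=\mathbb Ea$, $x'=\mathbb Ea'$ and $y=\sum_j\mathbb Et_j$. Then

$$x=\sum_j\mathbb Ef(t_j),\qquad x'=(1-\pi)y+\pi x\le y.$$

Only the nonzero columns of $\Pi$ have $t_j\ne0$. Concavity of $f$ gives $x\le Nf(y/N)$, that is, $y-x\ge xy/(\pi N)$. Hence

$$\Delta:=x'-x=(1-\pi)(y-x)\ge\frac{xx'}{2\pi N}. \tag{3}$$

In particular $x'\ge r/2$. If $x\le r/4$, then $\Delta\ge r/2$. Otherwise (3) gives

$$\Delta\ge\frac{r^2}{16\pi N}\ge\frac{c_1^{3/2}}{16c_2}\sqrt{sr}.$$

In both cases $\Delta/\sqrt{sr}$ exceeds any prescribed constant once $c_2$ and $\varepsilon$ are small.

*The fluctuation.* The matrix $D^{1/2}TD^{1/2}$ is a projector of rank $r$, so $0\preceq T\preceq I$. By Sherman–Morrison again, switching $\chi_j$ changes $\operatorname{tr}T$ by at most $f(t_j)/\pi\le1$. The Efron–Stein inequality gives $\operatorname{Var}a=\operatorname{Var}a'\le x\le r$.

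Given $\chi$, the entries of $D^{-1/2}G$ are independent, centered and bounded by $1$. Fact A.2 and the inequalities of Chebyshev and Markov show that, with probability at least $1/2$,

$$\|\zeta S-\operatorname{diag}(x,x',\dots,x')\|\le C\sqrt{sr}\le\Delta/100,\qquad\zeta S_{11}\le10x.$$

*The contradiction.* On this event, let $\mu_1<\mu_2$ be the two smallest eigenvalues of $\zeta S$. Then $\mu_1\le10x$, $\mu_2\le2x'$ and $\mu_2-\mu_1\ge\Delta/2$. The gap between the two smallest eigenvalues of $I-B$ is

$$\frac{\zeta(\mu_2-\mu_1)}{(\zeta+\mu_1)(\zeta+\mu_2)}\ge c\,\frac{\zeta\Delta}{(\zeta+x)x'}\ge c\min\Big\{1,\frac s{\pi N}\Big\}\ge300g.$$

The middle step uses (3) when $x\ge\zeta$, and $\Delta\ge r/2$ when $x<\zeta\le r/4$. The last step holds for small $c_2$ and $\varepsilon$.

Suppose the conclusion of Lemma C.1(b) held. Then the smallest eigenvalue of $\hat\Theta$ would be simple. By two applications of Fact A.3, its unit eigenvector $v$ would satisfy $|v_1|>1/2$. Since $k<h$, we have $\tilde Jv=0$, whereas $\|Jv\|>1/2>\vartheta$. This contradicts $\|\tilde J-J\|\le\vartheta$, so $\Pi$ fails with constant probability. ∎

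## D Proof of Theorem 4.2

### D.1 Preliminary estimates

Normalize $\lambda_{k+1}(K)=1$. Rows with $p_j=0$ vanish and may be deleted, so $\mathbb E\omega\omega^T=I$. Call an event *negligible* if its probability is at most $e^{-20L}$. We will discard at most $5nd^2$ negligible events, whose total probability is below $\rho$.

Put $K^\flat=U_kU_k^T+\bar A\bar A^T$. Admissibility gives

$$\operatorname{tr}K^\flat\le2s,\qquad v_j^TK^\flat v_j\le\frac{4s}{\beta m}.$$

Splitting a vector along $U_k$ and its complement shows that

$$0\preceq W\preceq K\ \text{ and }\ \|W\|\le1\quad\Longrightarrow\quad W\preceq2K^\flat. \tag{4}$$

Let $d_\lambda=\operatorname{tr}K(K+\lambda I)^{-1}$. For $\lambda\le1$ we have $K(K+\lambda I)^{-1}\preceq K^\flat/\lambda$, and so $\lambda d_\lambda\le2s$.

**Lemma D.1.** *Let $W\succeq0$, $\tau=\operatorname{tr}W$ and $q=\omega^TW\omega$.*

*(a) $\mathbb E[q\,\omega\omega^T]=\operatorname{diag}(v_j^TWv_j)+(1-1/m)(\tau I+2W)$.*

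*(b) Let $F$ have at most $n$ rows, with $\|F\|_F\le a$ and $\max_j\|Fv_j\|\le a$. Then $\mathbb P(\|F\omega\|>ua)\le2ne^{-cu}$ for $u\ge1$.*

*(c) Suppose $\|W\|\le\nu$ and $\max_jv_j^TWv_j\le\nu$. Then $\|\mathbb E[(q-\tau)\omega\omega^T]\|\le3\nu$. Moreover, $\mathbb P(|q-\tau|>u\sqrt{\nu\tau})\le2e^{-cu}$ for $1\le u\le\sqrt{\tau/\nu}$.*

*Proof.* For (a), expand in the $m$ summands of $\omega$. Only terms in which every summand occurs an even number of times survive. Part (b) is Fact A.1 with $b=a$ and $V=a^2$. The first claim of (c) follows from (a), since $\tau/m=\sum_jp_jv_j^TWv_j\le\nu$.

For the second claim, let $\omega^{(i)}$ be the $i$-th partial sum of $\omega$. Stop the martingale $(\omega^{(i)})^TW\omega^{(i)}-i\tau/m$ when its absolute value first exceeds $u\sqrt{\nu\tau}$. Before that time the quadratic form is at most $2\tau$. The increments are therefore at most $4\sqrt{\nu\tau}$ in absolute value, and the total conditional variance is at most $9\nu\tau$. Apply Fact A.1. ∎

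Let $R_t$ be the Nyström residual after the first $t$ rows. Thus $K=R_0\succeq R_1\succeq\dots\succeq R_d=R$. The next lemma follows the ridge leverage argument of Musco and Musco (2017), which Chen and Yang also use.

**Lemma D.2.** *There is an absolute $C_0\ge1$ such that, if $\lambda\le1$ and $t\ge C_0L\big(1+d_\lambda+s/(\beta m\lambda)\big)$, then the event $\|R_t\|>\lambda$ is negligible.*

*Proof.* Let $\Psi=(K(K+\lambda I)^{-1})^{1/2}$ and $x_i=\Psi\omega_i$. Lemma D.1(a) gives

$$\mathbb E(x_ix_i^T)^2\preceq\Big(d_\lambda+2+\frac{4s}{\beta m\lambda}\Big)I.$$

Apply the one-sided form of Fact A.1 to $\Psi^2-x_ix_i^T\preceq I$. Outside a negligible event,

$$\frac1t\sum_{i\le t}x_ix_i^T\succeq\Psi^2-\frac12I.$$

Suppose $\omega_i^TAy=0$ for all $i\le t$. The SVD of $A$ lets us write $Ay=\Psi z$ with $\|z\|^2\le\|Ay\|^2+\lambda\|y\|^2$. Testing the last display on $z$ gives $\|Ay\|^2\le\lambda\|y\|^2$, as required. ∎

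### D.2 Reduction to a dichotomy

Define

$$\bar d=\frac d{3C_0L},\qquad\nu=\frac{8s}{\beta m}+\frac{s^{3/2}}{\sqrt{\bar d}},\qquad\delta=\frac{C_1L^4\nu}{\bar d},\qquad\Lambda=\frac{32C_0Ls}{\bar d}.$$

Here $C_1$ is a large constant, and no constant $C$ in the proof depends on it. Choosing the constant in the theorem after $C_1$ ensures that

$$\delta\le\varepsilon/4,\qquad\bar d\ge16s,\qquad2\Lambda\le\min\{1,\nu\}.$$

If $d_\delta\le\bar d$, Lemma D.2 gives $\|R\|\le\delta$, and (2) finishes the proof.

Otherwise there is $\lambda_*>\delta$ with $d_{\lambda_*}=\bar d$. Since $d_1\le2s<\bar d$, we have $\lambda_*\le1$, and hence $\lambda_*\le2s/\bar d\le1/8$. In particular $\nu\le s$. Lemma D.2 gives $\|R\|\le\lambda_*$.

**Proposition D.3.** *Fix $\lambda\in[\delta,\lambda_*]$. Outside at most $d+n+3$ negligible events,*

$$H^TRH\preceq(\lambda+\delta)I\qquad\text{or}\qquad H^TRH\succeq(\lambda-\delta)I.$$

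Apply this to every multiple of $\delta$ in $[\delta,\lambda_*]$. There are at most $\sqrt{\bar d}$ of them. If $\operatorname{osc}(H^TRH)>3\delta$, one of them would violate both alternatives. So $\operatorname{osc}(H^TRH)\le3\delta$.

Also $35\lambda_*^2\le140\nu/\bar d\le\delta$. Lemma 3.1 now gives $\|K-\tilde K_k\|\le1+4\delta$, which proves the theorem.

### D.3 Proof of Proposition D.3

Put

$$\bar\tau=\lambda d_\lambda,\qquad\kappa=\nu/\bar\tau,\qquad\alpha=4L\nu/\sqrt{\bar d},\qquad t_0=\lfloor\bar d/4\rfloor.$$

Since $\lambda\bar d\le\bar\tau\le2s$,

$$\kappa\lambda\le\frac\nu{\bar d},\qquad e^{-L}\le\kappa\le\frac1{C_1L^4},\qquad\kappa\sqrt{\lambda\nu}\le\frac{\sqrt\kappa\,\alpha}{4L}. \tag{5}$$

By Lemma D.2, the event $\|R_{t_0}\|>\Lambda$ is negligible.

**Step 1: the process.** For $W\succeq0$ define

$$\phi_z(W)=W(I+zW)^{-1},\qquad\mathsf S_\omega(W)=W-\frac{W\omega\omega^TW}{\omega^TW\omega},$$

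where the fraction is $0$ if $W\omega=0$. Then $R_{t+1}=\mathsf S_{\omega_{t+1}}(R_t)$ and $\phi_z\circ\phi_{z'}=\phi_{z+z'}$. The two maps commute, because for $z>0$

$$x^T\phi_z(W)x=\min_y\Big\{(x-y)^TW(x-y)+\frac{\|y\|^2}z\Big\},\qquad x^T\mathsf S_\omega(W)x=\min_{a\in\mathbb R}\,(x-a\omega)^TW(x-a\omega).$$

Start from $z_0=1/\lambda$, and write $M_t=\phi_{z_t}(R_t)$. We perform step $t$ provided that $t<d$ and the following conditions hold:

1. $|\operatorname{tr}M_t-\bar\tau|\le\bar\tau/2$.
2. $\|H^T(M_t-M_0)H\|\le\delta/4$.
3. $\max_j\|H^TM_tv_j\|\le\alpha$.
4. $\|R_t\|\le\Lambda$ if $t\ge t_0$.
5. $z_t\operatorname{tr}R_t>1$.

The process ends at the first step $T$ that is not performed. This is a stopping time.

The function $\eta\mapsto\eta\operatorname{tr}\phi_{z_t-\eta}(R_t)$ increases from $0$ to $z_t\operatorname{tr}R_t$ on $[0,z_t]$. In step $t$, let $\eta_t\in(0,z_t)$ be the point where it equals $1$. Set

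$$z_{t+1}=z_t-\eta_t,\qquad W_t=\phi_{z_{t+1}}(R_t),\qquad\tau_t=\operatorname{tr}W_t=1/\eta_t,\qquad\gamma_t=\|W_t\|.$$

These quantities depend only on $\omega_1,\dots,\omega_t$, and

$$M_t=W_t(I+\eta_tW_t)^{-1},\qquad M_{t+1}=\mathsf S_{\omega_{t+1}}(W_t). \tag{6}$$

Initially $\operatorname{tr}M_0=\bar\tau$. Using $2\lambda^2\le\delta/4$, $HH^T\preceq2K^\flat$, $\lambda\le2s/\bar d$ and $\nu\le s$, we also have

$$(\lambda-\delta/4)I\preceq H^TM_0H\preceq\lambda I,\qquad\|H^TM_0v_j\|\le\lambda\sqrt\nu\le\alpha/2. \tag{7}$$

**Step 2: bounds for $t<T$.** Since $\eta_t\gamma_t\le1$, (6) gives $M_t\preceq W_t\preceq2M_t$. Hence

$$\bar\tau/2\le\tau_t\le3\bar\tau,\qquad\|H^TW_tH\|\le3\lambda.$$

In particular $\eta_t\le2/\bar\tau$, so $z_t\ge1/(2\lambda)\ge1/\Lambda$ whenever $t\le\min\{t_0,T\}$.

We have $1/\gamma_t=z_{t+1}+1/\|R_t\|$. Use the preceding bound for $t<t_0$ and condition 4 for $t\ge t_0$. This gives

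$$\gamma_t\le\frac2{z_{t+1}+1/\Lambda}\le2\Lambda\le\min\{1,\nu\}.$$

By (4), $v_j^TW_tv_j\le\nu$ for every $j$. As $\eta_t\le1/\Lambda$ and $\Lambda/\lambda\le\sqrt{\bar d}$,

$$\sum_{t<T}\eta_t\gamma_t\le4\int_0^{1/\lambda}\frac{dz}{z+1/\Lambda}\le CL. \tag{8}$$

Finally, $0\preceq W_t-M_t\preceq2\kappa W_t$. Together with (5), these bounds give

$$\|H^TW_tv_j\|\le\alpha+2\kappa\sqrt{3\lambda\nu}\le2\alpha,\qquad\|H^TW_t\|_F^2\le3h\lambda\gamma_t\le\frac{CLs^3}{\bar d^{\,2}}\le C\alpha^2.$$

**Step 3: the drift.** Fix $t<T$, and condition on the first $t$ rows. Write $\omega=\omega_{t+1}$ and $q=\omega^TW_t\omega$. By Lemma D.1 and Step 2, the event $\mathcal G_t$ on which

$$|q-\tau_t|\le CL\sqrt{\nu\tau_t},\qquad\|H^TW_t\omega\|\le CL\alpha,\qquad\max_j|v_j^TW_t\omega|\le CL\nu$$

has negligible complement. On this event $q\ge\tau_t/2$, by (5). Put

$$X_t=\mathbf 1_{\mathcal G_t}\frac{W_t\omega\omega^TW_t}q,\qquad\Delta_t=W_t-M_t-\mathbb E_tX_t.$$

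On $\mathcal G_t$, equation (6) becomes

$$M_{t+1}-M_t=\Delta_t-(X_t-\mathbb E_tX_t). \tag{9}$$

To estimate $\mathbb E_tX_t$, expand

$$\frac1q=\eta_t-\eta_t^2(q-\tau_t)+\eta_t^2\frac{(q-\tau_t)^2}q.$$

All errors below are in the semidefinite order.

- Without the indicator, the first two terms contribute $\eta_tW_t^2$, up to $\pm3\nu\eta_t^2W_t^2$. This is Lemma D.1(c).
- Inserting the indicator changes that contribution by at most $\pm C\sqrt n\,e^{-10L}W_t$. This follows from Cauchy–Schwarz, since $W_t\omega\omega^TW_t\preceq qW_t$ and Lemma D.1(b) with $F=W_t^{1/2}$ gives $\mathbb E_tq^4\le Cn\tau_t^4$.
- On $\mathcal G_t$, the third term lies in $[0,CL^2\nu\eta_t^2]$. It contributes at most $CL^2\nu\eta_t^2W_t^2$.

By (6), $W_t-M_t$ also equals $\eta_tW_t^2$ up to $\pm\nu\eta_t^2W_t^2$, so the leading terms cancel. Using (5) and (8),

$$\pm\Delta_t\preceq\theta_tW_t,\qquad\theta_t=CL^2\kappa\eta_t\gamma_t+C\sqrt n\,e^{-10L},\qquad\sum_{t<T}\theta_t\le CL^3\kappa.$$

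In particular, for any matrices $F_1,F_2$,

$$\|F_1^T\Delta_tF_2\|\le\theta_t\|F_1^TW_tF_1\|^{1/2}\|F_2^TW_tF_2\|^{1/2}.$$

**Step 4: the fluctuations.** Sum (9) over $t<T$. We apply Fact A.1 to $n+2$ linear images of the stopped martingale. Outside a negligible event, each has norm at most $C(\sqrt{VL}+bL)$.

*The trace.* We have $0\le\operatorname{tr}X_t\le\gamma_t\le\nu$. We may take $b=\nu$ and, by (8), $V=CL\nu\bar\tau$. Including the drift,

$$|\operatorname{tr}M_T-\bar\tau|\le C(L\sqrt\kappa+L^3\kappa)\bar\tau\le\bar\tau/2.$$

*The leading block.* The definition of $\mathcal G_t$ gives $\|H^TX_tH\|\le b:=CL^2\alpha^2/\bar\tau$, and $b\le C\nu/\bar d$ by (5). Also $\mathbb E_tH^TX_tH\preceq6\lambda\eta_t\gamma_tI$. So we may take $V=CLb\lambda\le CL^5\nu^2/\bar d^{\,2}$. The drift is at most $CL^3\kappa\lambda$. Therefore

$$\|H^T(M_T-M_0)H\|\le CL^3\nu/\bar d\le\delta/4.$$

*The cross terms.* For each $j$ we have $\|H^TX_tv_j\|\le CL^2\kappa\alpha$, and

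$$\mathbb E_t\|H^TX_tv_j\|^2\le CL^2\alpha^2\eta_t^2\,v_j^TW_t^2v_j\le CL^2\alpha^2\kappa\,\eta_t\gamma_t.$$

So we may take $V=CL^3\kappa\alpha^2$. The drift is at most $CL^3\kappa\sqrt{\lambda\nu}$. By (5),

$$\|H^T(M_T-M_0)v_j\|\le C(L^2\sqrt\kappa+L^3\kappa)\alpha\le\alpha/2.$$

In each case the final inequality holds for large $C_1$.

**Step 5: the two alternatives.** Outside the negligible events, conditions 1–4 still hold at time $T$. Hence $T=d$ or condition 5 fails.

If $T=d$, then $R\succeq M_T$. Condition 2 and (7) give $H^TRH\succeq(\lambda-\delta)I$.

Otherwise $z_T\le1/\operatorname{tr}R_T\le2/\bar\tau<1/(2\lambda)$, which forces $T>t_0$. Thus $\|R_T\|\le\Lambda$, and

$$R\preceq R_T\preceq(1+z_T\Lambda)M_T\preceq(1+\kappa)M_T.$$

Consequently $H^TRH\preceq(1+\kappa)(\lambda+\delta/4)I\preceq(\lambda+\delta)I$. ∎

## E Proof of Theorem 4.3

Normalize $\lambda_{k+1}(K)=1$. By rotation invariance, write $K=K_1\oplus K_2$, where $K_1\succeq I/2$ acts on the range of $H$ and $\operatorname{tr}K_2\le s$. Write $\Pi=[Y,\Omega]$ accordingly.

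A rotation of the rows that depends only on $Y$ brings $\Pi$ to the form

$$\begin{pmatrix}Z&\Omega_1\\0&\Omega_2\end{pmatrix},\qquad Z=(Y^TY)^{1/2}.$$

The blocks $\Omega_1,\Omega_2$ are standard Gaussian and independent of each other and of $Z$.

Eliminate the last $d-h$ rows first. The residual is $K_1\oplus R'$, where $R'$ is the residual of $K_2$ under $\Omega_2$. Fact A.4 gives $\|R'\|\le Cs/d$. Since $\operatorname{tr}R'\le s$, also $\|R'\|_F\le Cs/\sqrt d$.

Now eliminate the first $h$ rows, and put $B=Z^{-1}\Omega_1R'\Omega_1^TZ^{-1}$. Then

$$H^TRH=K_1-K_1(K_1+B)^{-1}K_1=B-B(K_1+B)^{-1}B.$$

The other diagonal block of $R$ is dominated by $R'$, so $\|R\|\le\|B\|+\|R'\|$.

Let $u=\sqrt{(s+\log(1/\rho))/d}$. Fact A.2 gives

$$\|Z^2/d-I\|\le Cu,\qquad\|\Omega_1R'\Omega_1^T-(\operatorname{tr}R')I\|\le Csu.$$

These bounds and the bound on $\|R'\|$ hold together with probability at least $1-\rho$. They imply $\|B-(\operatorname{tr}R'/d)I\|\le Cus/d$. Hence

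$$\|R\|\le Cs/d,\qquad\operatorname{osc}(H^TRH)\le Cus/d+2\|B\|^2\le Cus/d.$$

Lemma 3.1 and (2) complete the proof. ∎
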